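\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{The Covariance Extension Equation:\\ A Short Proof via Brouwer's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Lindquist showed that scalar analytic interpolation with a degree constraint is solved by a Riccati-type equation. For self-conjugate data with a positive definite Pick matrix, and spectral zeros given by any real Schur polynomial, the equation has exactly one positive semidefinite solution whose first entry is less than one. Its rank is the degree of the interpolant. We give a short, self-contained proof. Brouwer's theorem is applied to the equation itself, and the interpolant is read off from the fixed point by one polynomial identity. No optimization, degree computation, spectral factorization or positive real lemma is needed. In the matrix case with equal observability indices, the same argument gives existence and uniqueness when the zero polynomial is scalar. For a general matrix Schur polynomial it gives existence after a constant similarity, and an example shows that the similarity cannot be omitted.
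\end{abstract}

\section{Introduction}

Spectral estimation and robust control both lead to the following interpolation problem. Let $z_0=0,z_1,\dots,z_m$ be distinct points of the open unit disc $\mathbb D$, with multiplicities $n_0,\dots,n_m$, and set $n:=\sum_j n_j-1\ge1$. One seeks a real rational function $f$ of degree at most $n$ such that
\begin{equation}\label{interp}
\frac{f^{(k)}(z_j)}{k!}=w_{jk},\qquad 0\le j\le m,\quad 0\le k<n_j .
\end{equation}
It must be a \emph{strict Carath\'eodory function}, that is, analytic with positive real part on the closed disc $\overline{\mathbb D}$. The data are normalized by $w_{00}=\tfrac12$. They are also self-conjugate: along with $z_j$, the point $\bar z_j$ is a node with the same multiplicity and the conjugate values.

The case $m=0$ is Kalman's rational covariance extension problem \cite{Kalman}. Georgiou used topological degree to show that the zeros of $f(z)+f(z^{-1})$, called spectral zeros, can be assigned freely \cite{G83,G87}. Byrnes, Lindquist, Gusev and Matveev proved that they determine $f$ \cite{BLGM}. Further proofs and extensions to general nodes are in \cite{BLL,G99}, and a proof by convex optimization is in \cite{BGuL,BGL,BL06}.

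Byrnes and Lindquist \cite{BL97} expressed the solution for $m=0$ through a nonstandard Riccati equation, the Covariance Extension Equation (CEE). Following \cite{L17}, Cui and Lindquist extended it to the data \eqref{interp}. Their main theorem \cite[Theorem~9]{CL} assumes a positive definite Pick matrix and a Schur polynomial of spectral zeros. It states that CEE has a unique solution $P\ge0$ with $P_{11}<1$, that $P$ yields the unique interpolant with these zeros, and that $\deg f=\rank P$.

The proofs in \cite{BL97,CL} find the interpolant first and construct $P$ from it. In \cite{CL}, a theorem on moment problems \cite{KLR} gives the spectral density, and spectral factorization gives $f$. The positive real lemma and the minimal solution of an algebraic Riccati equation then give $P$. The shortest route we know to the first of these steps is the convex one. It requires showing that an entropy functional has compact sublevel sets and no minimizer on the boundary, and it leaves the other steps in place.

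We go in the opposite direction and solve CEE first. The Riccati map satisfies a polynomial identity, \eqref{key} below. On a circle of radius slightly larger than one, the identity shows that a rescaling of the map preserves a compact convex set of positive semidefinite matrices. Brouwer's theorem then gives $P$. Inside the disc, the same identity shows that $f$ is a strict Carath\'eodory function, so stability never has to be imposed. Uniqueness and the rank formula take a paragraph each.

As far as we know, this existence argument is new. The other ingredients have antecedents. At a solution, \eqref{key} is a polynomial form of \cite[(56)]{CL}; see also \cite{BFL}. The integral form of the Pick matrix is classical \cite{Sarason,G02}. Our uniqueness step is the monotonicity of the moment map that underlies the strict convexity in \cite{BGuL,BGL}. A different fixed-point map, acting on the Lagrange multiplier of the convex problem, was introduced by Pavon and Ferrante \cite{PF}.

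Section~\ref{sec:prel} sets up the equation. Section~\ref{sec:scalar} proves the main theorem and the accompanying diffeomorphism statement \cite[Theorem~8]{CL}. Section~\ref{sec:matrix} treats matrix data with equal observability indices. There we prove \cite[Theorem~14]{CL}, on scalar zero polynomials, and a corrected form of \cite[Theorem~13]{CL}. The example in Section~\ref{sec:example} shows that the correction is needed. All references to \cite{CL} are to its arXiv version.

\section{Preliminaries}\label{sec:prel}

We write $M'$ for the transpose, $M^*$ for the conjugate transpose, and $\Re M=\frac12(M+M^*)$. The unit circle is $\mathbb T$. A matrix is \emph{stable} if its eigenvalues lie in $\mathbb D$.

Besides Hermite interpolation, the maximum principle and the implicit function theorem, we use two textbook results. The first is Brouwer's theorem: a continuous map of a nonempty compact convex subset of $\mathbb R^N$ into itself has a fixed point. The second is that, for an observable pair $(H,C)$, the McMillan degree of $zH(I-zC)^{-1}G$ is the dimension of the reachable subspace $\sum_{k\ge0}\range C^kG$ \cite{KFA}.

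\subsection{Polynomials and interpolation data}

Let $J$ be the $n\times n$ upward shift, $h=(1,0,\dots,0)'$, and $\psi(z)=(1,z,\dots,z^{n-1})$. For $a\in\mathbb R^n$ put
\[
a_*(z):=1+z\psi(z)a=1+a_1z+\dots+a_nz^n .
\]
Since $z\psi J=\psi-h'$, we have
\begin{equation}\label{shift}
z\psi(z)(J-ah')=\psi(z)-a_*(z)h' .
\end{equation}
Let $\mathcal S_n$ be the set of $a$ for which $a_*$ has no zero in $\overline{\mathbb D}$. Equivalently, $z^na_*(z^{-1})$ is a Schur polynomial, or the companion matrix $J-ah'$ is stable.

For $\sigma\in\mathcal S_n$, let $\mathcal P_n(\sigma)$ consist of the pairs $(a,b)\in\mathcal S_n\times\mathcal S_n$ such that, for some $\rho>0$,
\begin{equation}\label{zeros}
\Re(b_*\overline{a_*})=\rho^2|\sigma_*|^2\quad\text{on }\mathbb T .
\end{equation}
For such a pair, $f:=b_*/(2a_*)$ satisfies $2\Re f=\rho^2|\sigma_*/a_*|^2$ on $\mathbb T$. Thus $f$ is a strict Carath\'eodory function of degree at most $n$, with spectral zeros given by $\sigma$.

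Let $Z_j$ be the $n_j\times n_j$ Jordan block with $z_j$ on the diagonal and ones below it. Let $W_j$ be the lower triangular Toeplitz matrix with first column $(w_{j0},\dots,w_{j,n_j-1})'$. Put $Z=\diag(Z_j)$ and $W=\diag(W_j)$, and let $e\in\mathbb R^{n+1}$ have a one in the first position of each block and zeros elsewhere.

The vector $f(Z)e$ lists the left members of \eqref{interp}, and \eqref{interp} is equivalent to $f(Z)=W$. By Hermite interpolation, a polynomial of degree at most $n$ is determined by its value at $Z$, and $V:=[e,Ze,\dots,Z^ne]$ is nonsingular. We denote by $\omega$ the real polynomial of degree at most $n$ with $\omega(Z)=W$.

With $X:=\sum_{k\ge0}Z^kee^*(Z^*)^k$, the Pick condition is
\begin{equation}\label{pick}
WX+XW^*>0 .
\end{equation}
The normalized self-conjugate data $w$ satisfying \eqref{pick} form an open subset $\mathcal W_+$ of a real affine space of dimension $n$.

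\subsection{The Covariance Extension Equation}

Fix $(\sigma,w)\in\mathcal S_n\times\mathcal W_+$. The matrix $W+\frac12I$ is invertible, because $W^*x=-\frac12x$ with $x\ne0$ would contradict \eqref{pick}. As in \cite{CL}, define $\Gamma=J-\sigma h'$ and
\begin{gather*}
T=(W+\tfrac12I)^{-1}(W-\tfrac12I),\\
\begin{bmatrix}u&U\end{bmatrix}=\begin{bmatrix}0&I_n\end{bmatrix}V^{-1}TV .
\end{gather*}
Call a real symmetric $n\times n$ matrix $P$ \emph{admissible} if $P\ge0$ and $h'Ph<1$. For admissible $P$ set
\begin{equation}\label{ab}
\begin{gathered}
q=\Gamma Ph+\sigma,\qquad g=u+Uq,\\
a=q-g,\qquad b=q+g,\qquad \rho=\sqrt{1-h'Ph}.
\end{gathered}
\end{equation}
The Covariance Extension Equation is
\begin{equation}\label{CEE}
P=\mathcal R(P):=\Gamma(P-Phh'P)\Gamma'+gg' .
\end{equation}

Two properties hold for every admissible $P$, whether or not it solves \eqref{CEE}. First, the Cauchy--Schwarz inequality gives $Phh'P\le(h'Ph)P$, so
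\begin{equation}\label{lower}
\mathcal R(P)\ge\rho^2\,\Gamma P\Gamma'+gg'\ge0 .
\end{equation}
Second,
\begin{equation}\label{ba}
b_*(Z)=2Wa_*(Z).
\end{equation}
To see this, write $T=s(Z)$ with $s=(\omega-\frac12)/(\omega+\frac12)$. The matrix $V^{-1}TV$ sends the coefficients of a polynomial $p$ to those of the Hermite interpolant of $sp$. It is real because $s$ is real and the nodes are self-conjugate. Its first row vanishes because $s(0)=0$. Hence $g$ is real, and $\gamma(z):=z\psi(z)g$ satisfies $\gamma(Z)=Tq_*(Z)$. Multiplying by $W+\frac12I$ and using $a_*=q_*-\gamma$ and $b_*=q_*+\gamma$ gives \eqref{ba}.

\section{The scalar problem}\label{sec:scalar}

\subsection{Two identities}

Let $\tau(z)=\det(I-zZ^*)$. All integrals are over $\mathbb T$, with respect to $d\mu=|\tau(e^{i\theta})|^{-2}\,d\theta/2\pi$. For covariance extension, $\tau=1$ and $X=I$.

\begin{lemma}\label{lem:pick}
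There is a linear bijection $p\mapsto x_p$ from the complex polynomials of degree at most $n$ onto $\mathbb C^{n+1}$ such that
\[
\int f\,p_1\overline{p_2}\,d\mu=x_{p_2}^*f(Z)Xx_{p_1}
\]
for every $f$ analytic on $\overline{\mathbb D}$. In particular, the integral vanishes if $f(Z)=0$.
\end{lemma}

\begin{proof}
For $x\in\mathbb C^{n+1}$, Cramer's rule shows that $p:=\tau e^*(I-zZ^*)^{-1}x$ is a polynomial of degree at most $n$. The Taylor coefficients of $p/\tau$ are $e^*(Z^*)^jx$, and the first $n+1$ of them form $V^*x$. So $x\mapsto p$ is bijective, and we let $p\mapsto x_p$ be its inverse. For $f=z^k$, Parseval's formula evaluates the integral as
\[
\sum_{j\ge0}x_{p_2}^*Z^{j+k}ee^*(Z^*)^jx_{p_1}=x_{p_2}^*Z^kXx_{p_1}.
\]
Now sum over the Taylor series of $f$.
\end{proof}

\begin{lemma}\label{lem:key}
For every admissible $P$ and every $z\in\mathbb C$,
\begin{equation}\label{key}
|z|^2\psi\mathcal R(P)\psi^*+\Re(b_*\overline{a_*})=\psi P\psi^*+\rho^2|\sigma_*|^2 .
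\end{equation}
\end{lemma}

\begin{proof}
Put $y=\psi Ph$ and $M=P-Phh'P$. By \eqref{shift}, $z\psi\Gamma=\psi-\sigma_*h'$, and therefore $q_*=y+\rho^2\sigma_*$. Since $Mh=\rho^2Ph$ and $h'Mh=\rho^2-\rho^4$,
\begin{align*}
&|z|^2\psi\Gamma M\Gamma'\psi^*=(\psi-\sigma_*h')M(\psi-\sigma_*h')^*\\
&\quad=\psi P\psi^*-|y|^2-2\rho^2\Re(y\overline{\sigma_*})+(\rho^2-\rho^4)|\sigma_*|^2\\
&\quad=\psi P\psi^*+\rho^2|\sigma_*|^2-|q_*|^2 .
\end{align*}
Add $|z|^2\psi gg'\psi^*=|\gamma|^2$ and use $|q_*|^2-|\gamma|^2=\Re(b_*\overline{a_*})$.
\end{proof}

\subsection{Existence}

\begin{proposition}\label{prop:exist}
Equation \eqref{CEE} has an admissible solution.
\end{proposition}

\begin{proof}
Let $\mathcal L$ be the vector space of pairs $(\alpha,\beta)$ of real polynomials of degree at most $n$ with $\beta(Z)=2W\alpha(Z)$. On $\mathcal L$ consider the quadratic forms
\[
E_r(\alpha,\beta)=\int\Re\{\beta(rz)\overline{\alpha(rz)}\}\,d\mu .
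\]
Since $(\beta-2\omega\alpha)(Z)=0$, Lemma~\ref{lem:pick} gives
\[
E_1(\alpha,\beta)=2\Re\int\omega|\alpha|^2d\mu=x_\alpha^*(WX+XW^*)x_\alpha .
\]
As $\alpha=0$ forces $\beta=0$, the form $E_1$ is positive definite. By continuity, so is $E_r$ for some $r>1$. Fix this $r$ and put
\[
\lambda(Y)=\int\psi(rz)Y\psi(rz)^*d\mu,\qquad c=\int|\sigma_*(rz)|^2d\mu .
\]
The linear functional $\lambda$ is positive on nonzero symmetric $Y\ge0$, so
\[
\mathcal K=\{Y\ge0:\ \lambda(Y)\le c/(r^2-1)\}
\]
is compact and convex.

For $Y\in\mathcal K$, the matrix $P=Y/(1+h'Yh)$ is admissible, and $Y=P/\rho^2$. Define $\mathcal F(Y)=\mathcal R(P)/\rho^2$. This map is continuous, and $\mathcal F(Y)\ge0$ by \eqref{lower}. By \eqref{ba}, $E_r(a_*,b_*)\ge0$. Evaluating \eqref{key} at $rz$, integrating, and dividing by $\rho^2$, we obtain
\begin{equation}\label{bound}
r^2\lambda(\mathcal F(Y))\le\lambda(Y)+c\le r^2c/(r^2-1).
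\end{equation}
So $\mathcal F$ maps $\mathcal K$ into itself and has a fixed point by Brouwer's theorem. At that point $\mathcal R(P)=P$.
\end{proof}

\subsection{The interpolant and its degree}

\begin{lemma}\label{lem:interp}
If $P$ is an admissible solution of \eqref{CEE}, then $(a,b)\in\mathcal P_n(\sigma)$, with $\rho$ as in \eqref{ab}, and $f=b_*/(2a_*)$ satisfies \eqref{interp}. Moreover, $(a,b)$ determines $P$.
\end{lemma}

\begin{proof}
When $\mathcal R(P)=P$, identity \eqref{key} reads
\begin{equation}\label{fixed}
\Re(b_*\overline{a_*})=(1-|z|^2)\psi P\psi^*+\rho^2|\sigma_*|^2 .
\end{equation}
The right side is positive on $\overline{\mathbb D}$, so $a,b\in\mathcal S_n$. On $\mathbb T$ we get \eqref{zeros}, and \eqref{ba} gives $f(Z)=W$. Finally, $(a,b)$ determines $\rho$ by \eqref{zeros} and then $\psi P\psi^*$ by \eqref{fixed}. This determines $P$, since the monomials $z^i\bar z^j$ are linearly independent.
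\end{proof}

\begin{lemma}\label{lem:unique}
At most one pair in $\mathcal P_n(\sigma)$ yields a function $f$ satisfying \eqref{interp}.
\end{lemma}

\begin{proof}
Take two such pairs, with functions $f_1,f_2$, and let $\alpha_1,\alpha_2$ be the corresponding polynomials $a_*/\rho$. Then $2\Re f_i=|\sigma_*/\alpha_i|^2$ on $\mathbb T$, and $(f_1-f_2)(Z)=0$. By Lemma~\ref{lem:pick},
\begin{align*}
0&=2\Re\int(f_1-f_2)(|\alpha_2|^2-|\alpha_1|^2)\,d\mu\\
&=\int\frac{|\sigma_*|^2\,(|\alpha_2|^2-|\alpha_1|^2)^2}{|\alpha_1\alpha_2|^2}\,d\mu .
\end{align*}
Hence $|\alpha_1/\alpha_2|=1$ on $\mathbb T$. This quotient has no zeros or poles in $\overline{\mathbb D}$, so it is constant. Since $a_*(0)=1$, the two pairs have the same $a$. They have the same $b$ because $b_*(Z)=2Wa_*(Z)$.
\end{proof}

\begin{lemma}\label{lem:rank}
If $P$ is an admissible solution of \eqref{CEE}, then $\deg f=\rank P$.
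\end{lemma}

\begin{proof}
Put $C=J-ah'$, which is stable by Lemma~\ref{lem:interp}. By \eqref{shift}, $h'(I-zC)^{-1}=\psi/a_*$. Hence $(h',C)$ is observable and $f=\frac12+zh'(I-zC)^{-1}g$. It suffices to show that $\range P$ equals the reachable subspace $\mathcal G$ of $(C,g)$.

With $k=\sigma-a$ we have $C=\Gamma+kh'$ and $\Gamma Ph=g-k$. So \eqref{CEE} becomes
\[
P=\Gamma P\Gamma'-(g-k)(g-k)'+gg'=CP\Gamma'+gk' .
\]
Iterating gives $P=\sum_{j\ge0}C^jgk'(\Gamma')^j$, whence $\range P\subset\mathcal G$. Conversely, \eqref{lower} shows that $\range P$ contains $g$ and is invariant under $\Gamma$. It therefore contains $k=g-\Gamma Ph$ and is invariant under $C$. Thus $\mathcal G\subset\range P$.
\end{proof}

\subsection{Main theorems}

\begin{theorem}[{\cite[Theorem~9]{CL}}]\label{thm:main}
Let $(\sigma,w)\in\mathcal S_n\times\mathcal W_+$. Then \eqref{CEE} has exactly one solution $P\ge0$ with $h'Ph<1$. The pair $(a,b)$ given by \eqref{ab} is the only pair in $\mathcal P_n(\sigma)$ for which $f=b_*/(2a_*)$ satisfies \eqref{interp}, and $\deg f=\rank P$.
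\end{theorem}

\begin{proof}
Proposition~\ref{prop:exist} provides $P$, and Lemma~\ref{lem:interp} provides the pair. The pair is unique by Lemma~\ref{lem:unique}, so $P$ is unique by Lemma~\ref{lem:interp}. The degree is given by Lemma~\ref{lem:rank}.
\end{proof}

In \cite{CL} this theorem is deduced from the next one. Here the order is reversed.

\begin{theorem}[{\cite[Theorem~8]{CL}}]\label{thm:diffeo}
For $\sigma\in\mathcal S_n$, the set $\mathcal P_n(\sigma)$ is a smooth submanifold of $\mathbb R^{2n}$. The map sending $(a,b)$ to the data $w$ of $b_*/(2a_*)$ is a diffeomorphism from $\mathcal P_n(\sigma)$ onto $\mathcal W_+$.
\end{theorem}

\begin{proof}
The map is smooth on the open set $\mathcal S_n\times\mathbb R^n$. It sends $\mathcal P_n(\sigma)$ into $\mathcal W_+$, because
\[
x_p^*(WX+XW^*)x_p=2\int|p|^2\Re f\,d\mu>0
\]
for $p\ne0$. It does so bijectively by Theorem~\ref{thm:main}. A smooth map with a smooth left inverse is an embedding, so it remains to show that the inverse $\mathcal W_+\to\mathbb R^{2n}$ is smooth.

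For $(\alpha,\beta)\in\mathcal L$, the polynomial $\beta$ is linear in $\alpha$ and smooth in $w$. Comparing cosine coefficients in $\Re(\beta\bar\alpha)=|\sigma_*|^2$ on $\mathbb T$ gives $n+1$ equations for the $n+1$ coefficients of $\alpha$. They are solved by $\alpha=a_*/\rho$.

Let $\dot\alpha$ lie in the kernel of the Jacobian there, with $(\dot\alpha,\dot\beta)\in\mathcal L$. Let $\dot f$ be the derivative of $\frac12(\beta+t\dot\beta)/(\alpha+t\dot\alpha)$ at $t=0$. Then $\dot f(Z)=0$, and on $\mathbb T$
\[
\Re\dot f=-|\sigma_*|^2|\alpha|^{-4}\Re(\dot\alpha\bar\alpha).
\]
Lemma~\ref{lem:pick} gives $\int\dot f\,\Re(\dot\alpha\bar\alpha)\,d\mu=0$, so $\Re(\dot\alpha/\alpha)=0$ on $\mathbb T$. Since $\dot\alpha/\alpha$ is analytic on $\overline{\mathbb D}$ and real at $0$, we get $\dot\alpha=0$.

The implicit function theorem now gives a smooth local solution $\alpha$ in terms of $w$. Locally, $\alpha$ and $\beta$ remain free of zeros in $\overline{\mathbb D}$, and $\alpha(0)=\beta(0)>0$. Dividing by $\alpha(0)$ yields a pair in $\mathcal P_n(\sigma)$ with data $w$, which is the required inverse.
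\end{proof}

\section{The multivariable problem}\label{sec:matrix}

\subsection{The equation}

Let the values in \eqref{interp} be self-conjugate $\ell\times\ell$ matrices $W_{jk}$, with $W_{00}=\frac12I$. For $F=\sum_kF_kz^k$ write $F(Z)=\sum_kZ^k\otimes F_k$. This evaluation respects products. The interpolation conditions read $F(Z)=W$, where $W$ now has block entries, and $\omega$ denotes the matrix Hermite polynomial. We assume that
\begin{equation}\label{mpick}
W(X\otimes I)+(X\otimes I)W^*>0 .
\end{equation}

As in \cite{CL}, all observability indices equal $n$. So we replace $h'$, $\psi$ and $J$ by $H=I_\ell\otimes h'$, $\Psi=I_\ell\otimes\psi$ and $I_\ell\otimes J$, keeping the letter $J$. For $A\in\mathbb R^{n\ell\times\ell}$ put $A_*=I+z\Psi A$. Then
\begin{equation}\label{mshift}
z\Psi(J-AH)=\Psi-A_*H .
\end{equation}
Let $\mathcal S_n^\ell$ be the set of $A$ for which $A_*$ is invertible on $\overline{\mathbb D}$. Equivalently, $J-AH$ is stable.

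A real symmetric $P$ is admissible if $P\ge0$ and $\Delta:=I-HPH'>0$. Given $\Sigma\in\mathcal S_n^\ell$, put $\Gamma=J-\Sigma H$ and $Q=\Gamma PH'+\Sigma$. By Hermite interpolation there is a unique real $G$ such that $\gamma:=z\Psi G$ satisfies $\gamma(Z)=Q_*(Z)T$. This is equation (97) of \cite{CL}, whose solution is written there as $G=u+U(Q)$. With $A=Q-G$ and $B=Q+G$ we get, as before,
\begin{equation}\label{mba}
B_*(Z)=2A_*(Z)W .
\end{equation}
The multivariable CEE is
\begin{equation}\label{mCEE}
P=\mathcal R_\Sigma(P):=\Gamma(P-PH'HP)\Gamma'+GG' .
\end{equation}

Let $\varepsilon>0$ be the least eigenvalue of $\Delta$. The matrices $HPH'$ and $P^{1/2}H'HP^{1/2}$ have the same nonzero eigenvalues, so
\begin{equation}\label{mlower}
\mathcal R_\Sigma(P)\ge\varepsilon\,\Gamma P\Gamma'+GG'\ge0 .
\end{equation}
The matrix $M=P-PH'HP$ satisfies $MH'=PH'\Delta$ and $HMH'=\Delta-\Delta^2$. Also $Q_*=\Psi PH'+\Sigma_*\Delta$ by \eqref{mshift}. The expansion in Lemma~\ref{lem:key} therefore gives
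\begin{equation}\label{mkey}
|z|^2\Psi\mathcal R_\Sigma(P)\Psi^*+\Re(B_*A_*^*)=\Psi P\Psi^*+\Sigma_*\Delta\Sigma_*^* .
\end{equation}

\subsection{Main results for matrix data}

\begin{theorem}\label{thm:matrix}
Assume \eqref{mpick}, and let $\Sigma\in\mathcal S_n^\ell$.

(i) For every admissible solution $P$ of \eqref{mCEE}, we have $A,B\in\mathcal S_n^\ell$ and
\begin{equation}\label{mzeros}
\Re(B_*A_*^*)=\Sigma_*\Delta\Sigma_*^*\quad\text{on }\mathbb T .
\end{equation}
The function $F=\frac12A_*^{-1}B_*$ is a strict Carath\'eodory interpolant of McMillan degree $\rank P$.

(ii) There is a real symmetric $R>0$ such that \eqref{mCEE}, with $\Sigma_*$ replaced by $R\Sigma_*R^{-1}$, has an admissible solution with $\Delta=R^2$.

(iii) If $\Sigma_*=\sigma_*I$ with $\sigma\in\mathcal S_n$, then \eqref{mCEE} has exactly one admissible solution. Its $(A,B)$ is the only pair in $\mathcal S_n^\ell\times\mathcal S_n^\ell$ satisfying \eqref{mba} and, for some $\Delta>0$, \eqref{mzeros}.
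\end{theorem}

\begin{proof}
(i) By \eqref{mkey},
\[
\Re(B_*A_*^*)=(1-|z|^2)\Psi P\Psi^*+\Sigma_*\Delta\Sigma_*^*>0
\]
on $\overline{\mathbb D}$. This gives \eqref{mzeros}, the invertibility of $A_*$ and $B_*$, and $\Re F>0$. It also shows that $(A,B)$ determines $\Delta$ and $P$. Interpolation follows from \eqref{mba}. The proof of Lemma~\ref{lem:rank} applies with $H$, $G$, $\Sigma-A$ in place of $h'$, $g$, $k$, using \eqref{mshift} and \eqref{mlower}.

(ii) Let $\mathcal L$ consist of the pairs of real $\ell\times\ell$ polynomials of degree at most $n$ with $\beta(Z)=2\alpha(Z)W$. Put
\[
E_r(\alpha,\beta)=\int\Re\tr\{\beta(rz)\alpha(rz)^*\}\,d\mu .
\]
Lemma~\ref{lem:pick}, applied entrywise, shows that $E_1$ is the sum of $2\Re\int p^*\omega p\,d\mu$ over the columns $p$ of the polynomial $z^n\alpha(z^{-1})'$. It also shows that $\int p^*\omega p\,d\mu=x^*W(X\otimes I)x$. Here $x=\sum_ix_{p_i}\otimes\epsilon_i$, where the $p_i$ are the entries of $p$ and the $\epsilon_i$ are the unit vectors of $\mathbb R^\ell$. By \eqref{mpick}, $E_1$ is positive definite, and so is $E_r$ for some $r>1$. Define $\lambda$, $c$ and $\mathcal K$ as in Proposition~\ref{prop:exist}, using the traces of $\Psi Y\Psi^*$ and $\Sigma_*\Sigma_*^*$.

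For $Y\in\mathcal K$ put
\begin{gather*}
R=(I+HYH')^{-1/2},\qquad \hat R=R\otimes I_n,\\
P=\hat RY\hat R,\qquad \tilde\Sigma=\hat R\Sigma R^{-1}.
\end{gather*}
Since $H\hat R=RH$ and $\Psi\hat R=R\Psi$, we have $\Delta=R^2$ and $\tilde\Sigma_*=R\Sigma_*R^{-1}$. The map $\mathcal F(Y)=\hat R^{-1}\mathcal R_{\tilde\Sigma}(P)\hat R^{-1}$ is continuous, with positive semidefinite values. Multiplying \eqref{mkey} for $\tilde\Sigma$ by $R^{-1}$ on both sides gives
\[
|z|^2\Psi\mathcal F(Y)\Psi^*+\Re(\beta\alpha^*)=\Psi Y\Psi^*+\Sigma_*\Sigma_*^* ,
\]
where $(\alpha,\beta)=(R^{-1}A_*,R^{-1}B_*)\in\mathcal L$. Taking traces at $rz$ and integrating yields \eqref{bound}. So $\mathcal F$ has a fixed point, and there $P=\mathcal R_{\tilde\Sigma}(P)$.

(iii) Here $R\Sigma_*R^{-1}=\Sigma_*$, so (ii) gives existence. Take two pairs as in the statement, with interpolants $F_1,F_2$. Let $\alpha_1,\alpha_2$ be the corresponding polynomials $\Delta^{-1/2}A_*$. On $\mathbb T$ put $M_i=\alpha_i^*\alpha_i$ and $D=M_2-M_1$. Then $2\Re F_i=|\sigma_*|^2M_i^{-1}$, and Lemma~\ref{lem:pick} gives
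\begin{align*}
0&=2\Re\int\tr\{(F_1-F_2)D\}\,d\mu\\
&=\int|\sigma_*|^2\tr(M_1^{-1}DM_2^{-1}D)\,d\mu .
\end{align*}
The last trace is the squared Frobenius norm of $M_1^{-1/2}DM_2^{-1/2}$, so $D=0$.

Thus $\Theta=\alpha_1\alpha_2^{-1}$ satisfies $\Theta^*=\Theta^{-1}$ on $\mathbb T$. Both $\Theta$ and $\Theta^{-1}$ are analytic on $\overline{\mathbb D}$, so comparing Fourier coefficients shows that $\Theta$ is constant. Since $A_*(0)=I$, the pairs have the same $A$, and by \eqref{mba} the same $B$. Uniqueness of $P$ follows from the proof of (i).
\end{proof}

Parts (i) and (iii) give \cite[Theorem~14]{CL}, which is derived there from \cite{BLN,FPZ}. Existence results of the type (ii) have been obtained by degree theory in \cite{G83} and, for more general priors, in \cite{ZB}.

\section{An example}\label{sec:example}

Theorem~13 of \cite{CL} asserts that \eqref{mCEE} has an admissible solution for every $\Sigma\in\mathcal S_n^\ell$, without the similarity in (ii). This fails already for $\ell=2$, $m=0$ and $n=1$. Take
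\[
W_{01}=\tfrac12I,\qquad \Sigma=\begin{bmatrix}0&4\\0&0\end{bmatrix}.
\]
The Pick matrix has eigenvalues $\frac12$ and $\frac32$, and $\det\Sigma_*=1$, so the hypotheses hold. Here $H=I$, $\Gamma=-\Sigma$ and $G=\frac12I$, and \eqref{mCEE} is
\[
P=\Sigma(P-P^2)\Sigma'+\tfrac14I .
\]
The first term on the right vanishes outside its $(1,1)$ entry. Hence $P_{12}=0$ and $P_{22}=\frac14$, and then
\[
P_{11}=16\left(\tfrac14-\tfrac1{16}\right)+\tfrac14=\tfrac{13}4 .
\]
The only solution therefore violates $HPH'<I$. In agreement with (ii), replacing $\Sigma$ by $R\Sigma R^{-1}$ with $R^2=\diag(\frac3{20},\frac34)$ gives the admissible solution $P=\diag(\frac{17}{20},\frac14)$.

\section{Concluding remarks}

The Pick condition and identity \eqref{key} suffice to solve CEE directly, and the interpolant is then a by-product of $P$. The proof is not constructive, and we make no claim that the iteration $Y\mapsto\mathcal F(Y)$ converges. For computation, the homotopy method of \cite{BFL,CL} remains available. For nonscalar $\Sigma_*$, we have not settled uniqueness or determined when the similarity in Theorem~\ref{thm:matrix}(ii) can be omitted.

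\end{document}
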